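\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}{\partial}
\DeclareMathOperator{\Div}{Div}

\title{Decoding the unknown stationary state of a deterministic mean field game from local measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order mean field games on a compact manifold of dimension at least two. The Hamiltonian $H(x,p)$, the local cost $F(x,m)$ and a stationary state with positive density are smooth and unknown, with $\p_p^2H>0$ and $\p_mF>0$. Small time-periodic taxes are levied in an arbitrarily small window, and only the density in that window is observed. We prove that these data determine the stationary density and velocity, and determine $H$ and $F$ on the visited states, up to a diffeomorphism and two additive normalizations. This holds at every point where the game does not satisfy an explicit pair of differential identities. The same is true for tolls and fluxes on a small part of the boundary. The identities never hold if $H$ is analytic and superlinear in $p$, or if $F$ is a positive power or a logarithm of $m$. They single out costs of Bose--Einstein or Fermi--Dirac type, and we construct games of this family with identical data and inequivalent stationary states. The uniqueness proof uses a recent preprint that solves the smooth anisotropic Calder\'on problem.
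\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs) describe Nash equilibria among a continuum of players who interact through their distribution \cite{HMC,LL}. An observer usually finds such a population in a stationary state, sees only a small part of it, and does not know the preferences of the players. Liu and Lo \cite{LiuLo} proposed to perturb the unknown state slightly and to decode both the state and the game from the response. They asked which data should be collected, and whether these data suffice.

Their theorem concerns games with noise. The Hamiltonian is quadratic, with a metric in a known conformal class. The running cost is analytic in the density, and it vanishes at the stationary density together with its first derivative. The data are the Cauchy data of the density and of the value function on the whole boundary.

This paper answers the two questions for games without noise. Let $M$ be a compact connected smooth manifold of dimension $n\ge2$, with a fixed smooth positive measure $dx$. We write $\nabla$ for the differential in $x$ and $\nabla\cdot$ for the divergence associated with $dx$. The system is
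\begin{equation}\label{eq:mfg}
\begin{cases}
-\p_tu+H(x,\nabla u)=F(x,m)+f,\\
\p_tm-\nabla\cdot\big(m\,\p_pH(x,\nabla u)\big)=0 .
\end{cases}
\end{equation}
Here $u$ is the value function, $m$ is the density, $-\p_pH(x,\nabla u)$ is the velocity of the players, and $f$ is a tax. For $f=0$ the game has a stationary state $U=(u_0,m_0)$. The whole configuration $\G=(H,F,U)$ is unknown.

The perturbations are periodic in time, like a daily congestion charge, so no initial or terminal data enter. Fix a period $T>0$ and put $\T=\R/T\Z$ and $Q=\T\times M$. We study two experiments.
\begin{enumerate}[label=(\Roman*)]
\item \emph{A closed population.} Here $\p M=\emptyset$, the window $\omega\subset M$ is nonempty, open and connected, and $W=\T\times\omega$. The input is a small tax $f\in C_c^\infty(W)$. The functions $m$ and $u-\lambda t$ are periodic, where the constant $\lambda$ is part of the solution, and $\int_Mm\,dx=\int_Mm_0\,dx$. We measure
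\[
\mathcal M_\G(f)=m|_W .
\]
\item \emph{An open population.} Here $\p M\ne\emptyset$, and $\Gamma\subset\p M$ is nonempty and open. There is no tax in \eqref{eq:mfg}. The input is a small toll $f\in C_c^\infty(\T\times\Gamma)$, and $(u,m)$ is periodic with $u=u_0+f$ on $\p Q$. The measurement $\mathcal M_\G(f)$ is the outward normal flux of $-m\,\p_pH(x,\nabla u)$ on $\T\times\Gamma$.
\end{enumerate}
The value function is never measured. In (I), every perturbed density is a probability density if $m_0$ is one.

We assume that $H$, $F$ and $U$ are smooth, with $\p_p^2H>0$, $\p_mF>0$ and $m_0>0$. Theorem \ref{thm:main} shows that either measurement determines the stationary density and velocity, and determines $H$ and $F$ on the states that the players visit, up to a change of coordinates and two additive normalizations. It can fail only at \emph{exceptional} points. At such a point $H$ satisfies a Riccati equation and
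\begin{equation}\label{eq:quantum}
F(x,m)=\frac{\sigma}{c_0}\log\frac{m}{|m+c_0|}+\text{const}
\qquad\text{or}\qquad F(x,m)=-\frac{\sigma}{m}+\text{const},
\end{equation}
both to infinite order at the stationary state. The first family contains the derivatives of the Bose--Einstein and Fermi--Dirac entropies. Theorem \ref{thm:counter} shows that the failure does occur. In this class the data need not determine even the total mass of the population.

\subsection{Technical Developments and Discussion}

Uniqueness theorems for inverse MFG problems have mostly concerned games with noise. The system has been linearized at zero density \cite{LMZ}, at a uniform density \cite{LZ}, and at an unknown stationary state \cite{LLZ,LiuLo}. The survey \cite{Ren} gives further references. For first-order models there are reconstruction methods \cite{DLOY,KAS}, but we know of no earlier uniqueness theorem for the state and the game from local data.

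The argument of \cite{LiuLo} reads the state from the first linearization. Without noise this is impossible in general, as Remark \ref{rem:blind} shows. We start instead from the observation of Lions \cite{Lions}, developed in \cite{Munoz}, that a monotone first-order MFG is a quasilinear elliptic equation in space-time. Its linearization is an anisotropic conductivity equation on $Q$. To this equation we apply the uniqueness theorem of the preprint \cite{OpenAI}. It is stated as Theorem \ref{thm:calderon} and is not reproved here. Our uniqueness results depend on it, and the counterexample does not.

Two difficulties are specific to games. First, experiment (I) does not provide a Dirichlet-to-Neumann map. The tax acts on one of the $n+1$ components of the space-time gradient, and one component of the current is observed. At the linear level, harmonic functions that are constant along the trajectories of the players are not excited. We show that no such function persists when the tax is varied (Lemma \ref{lem:advect}). The nonlinearity then supplies the missing data.

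Second, the conductivity sees neither the background current nor the time coordinate. A second game may carry an additional population that never responds, and may use a clock $t+\tau(x)$. These changes alter the stationary state, which is the object we want. In Section \ref{sec:state} we show that they are compatible with the structure of \eqref{eq:mfg} only at exceptional points.

Several ingredients are known. Linearizing at all nearby solutions goes back to Isakov \cite{Isakov}; see \cite{JNS} for an unknown background. Sun and Uhlmann \cite{SU} used the second linearization to show that a family of diffeomorphisms is constant. Identifying points by harmonic functions is the method of \cite{LLS}, and the change of clock is familiar for stationary wave equations \cite{Eskin}. The preprint \cite{Quasi} recovers a gradient-dependent flux near zero gradient, up to one diffeomorphism, from its local Dirichlet-to-Neumann map. In experiment (II), Proposition \ref{prop:fixed} is a result of that kind, and we claim no novelty for it. We prove it because the nonlinear Dirichlet-to-Neumann map is not available in (I).

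We do not treat noise, non-separable Hamiltonians, vanishing densities, a finite horizon, or $n=1$.

Section \ref{sec:prelim} states the results. Sections \ref{sec:forward} and \ref{sec:lin} deal with the forward problem and its linearizations. Section \ref{sec:proof} proves the uniqueness theorem, and Section \ref{sec:counter} contains the counterexample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Admissible class}

\begin{definition}
A configuration $\G=(H,F,U)$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*)]
\item $H\in C^\infty(T^*M)$ and $\p_p^2H$ is positive definite;
\item $F\in C^\infty(M\times(0,\infty))$ and $\p_mF>0$;
\item $U=(u_0,m_0)\in C^\infty(M)^2$, $m_0>0$, and
\[
H(x,\nabla u_0)=F(x,m_0),\qquad \nabla\cdot\big(m_0\,\p_pH(x,\nabla u_0)\big)=0 .
\]
\end{enumerate}
\end{definition}

The ergodic constant of the stationary state has been absorbed into $F$.

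\begin{definition}\label{def:exc}
A point $x\in M$ is \emph{exceptional} for $\G$ if there are numbers $\sigma\ne0$ and $c_0$, a vector $c'\in T_xM$ and a nonzero covector $w\in T_x^*M$ such that
\begin{align}
m(m+c_0)\,\p_mF(x,m)&=\sigma,\label{eq:excF}\\
\sigma\,\p_p^2H(x,p)\,w&=\big(1-w\cdot\p_pH(x,p)\big)\big(c'+c_0\,\p_pH(x,p)\big)\label{eq:excH}
\end{align}
hold to infinite order in $(p,m)$ at $(\nabla u_0(x),m_0(x))$.
\end{definition}

Integrating \eqref{eq:excF} gives \eqref{eq:quantum}. The usual models have no exceptional points.

\begin{lemma}\label{lem:criteria}
Let $\G$ be admissible. The point $x$ is not exceptional if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $H(x,\cdot)$ is real analytic and superlinear;
\item $F(x,\cdot)$ is real analytic, and is either bounded below or unbounded above.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x$ is exceptional. In case (a), \eqref{eq:excH} holds for all $p$, and $\p_pH(x,\cdot)$ is onto. At a point where $w\cdot\p_pH=1$ we get $\p_p^2H\,w=0$, which is impossible. In case (b), \eqref{eq:excF} holds for all $m>0$, so $c_0\ge0$. Then $\p_mF$ is integrable at infinity and not at zero. Thus $F(x,\cdot)$ is bounded above and unbounded below, a contradiction.
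\end{proof}

\subsection{Main unique identifiability results}

Fix $\alpha\in(0,1)$. Let $\D$ be the space of smooth inputs, that is, $C_c^\infty(W)$ in (I) and $C_c^\infty(\T\times\Gamma)$ in (II). Take its closure in $C^{1+\alpha}(Q)$ in (I), and in $C^{2+\alpha}(\p Q)$ in (II). Let $\B$ be the open ball of radius $\delta$ about $0$ in this closure, and put $\B^\infty=\B\cap\D$. The radius $\delta>0$ is arbitrary, provided it is small enough for Theorem \ref{thm:forward} to apply to the games under discussion. Write $(u^f,m^f)$ for the solution with input $f$. The states \emph{visited} at $x$ form the set
\[
\mathcal V(x)=\big\{(\nabla u^f(t,x),m^f(t,x)):\ t\in\T,\ f\in\B^\infty\big\}.
\]

Some changes of $\G$ never affect the data. If $\Phi$ is a diffeomorphism of $M$, with Jacobian $|D\Phi|$ relative to $dx$, let $\Phi^*\G$ consist of
\[
H\big(\Phi(x),D\Phi^{-T}p\big),\qquad F\big(\Phi(x),m/|D\Phi|\big),\qquad \big(u_0\circ\Phi,\ |D\Phi|\,m_0\circ\Phi\big).
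\]
It has the same data as $\G$ if $\Phi$ is the identity on $\omega$, respectively on $\Gamma$. One may also add a function $V(x)$ to both $H$ and $F$. Finally, one may replace $u_0$ by $u_0+\psi$ and $H(x,p)$ by $H(x,p-\nabla\psi)$. Away from exceptional points, these are the only ambiguities on the visited states.

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $\G_i=(H_i,F_i,(u_{0,i},m_{0,i}))$, $i=1,2$, be admissible configurations on $M$. In experiment (I) or (II), suppose that
\[
\mathcal M_{\G_1}(f)=\mathcal M_{\G_2}(f)\qquad\text{for all }f\in\B^\infty .
\]
Let $M_*$ be the closure of the set of interior points of $M$ that are not exceptional for $\G_1$. Then there is a diffeomorphism $\Phi$ of $M$, equal to the identity on $\omega$, respectively on $\Gamma$, with the following property. Replace $\G_2$ by $\Phi^*\G_2$, and put
\[
\psi=u_{0,2}-u_{0,1},\qquad V=F_2(\cdot,m_{0,2})-F_1(\cdot,m_{0,1}).
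\]
Then at every $x\in M_*$:
\begin{enumerate}[label=(\alph*)]
\item the stationary densities and velocities agree,
\[
m_{0,1}=m_{0,2},\qquad \p_pH_1(x,\nabla u_{0,1})=\p_pH_2(x,\nabla u_{0,2});
\]
\item the identities
\begin{equation}\label{eq:HF}
H_2(x,p+\nabla\psi)=H_1(x,p)+V(x),\qquad F_2(x,m)=F_1(x,m)+V(x)
\end{equation}
hold for all $(p,m)\in\mathcal V_1(x)$, and to infinite order in $(p,m)$ at $(\nabla u_{0,1}(x),m_{0,1}(x))$.
\end{enumerate}
In particular, the first identity in \eqref{eq:HF} holds for all $p$ if both $H_i$ are analytic in $p$. The second holds for all $m>0$ if both $F_i$ are analytic in $m$.
\end{theorem}

For the Hamiltonians of \cite{LiuLo} the statement simplifies.

\begin{corollary}\label{cor:quad}
In Theorem \ref{thm:main}, let $H_i=p^TA_i(x)p$. Then, after replacing $\G_2$ by $\Phi^*\G_2$,
\[
A_1=A_2,\qquad m_{0,1}=m_{0,2},\qquad \nabla u_{0,1}=\nabla u_{0,2}\qquad\text{on }M .
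\]
Moreover $F_1=F_2$ on the visited states, and everywhere if both are analytic in $m$. If the original $A_1$ and $A_2$ lie in the same conformal class, then $\Phi$ is the identity.
\end{corollary}

The exceptional points cannot be removed from Theorem \ref{thm:main}.

\begin{theorem}\label{thm:counter}
Let $n\ge2$, and let $I\Subset(0,1)$ be a nonempty open interval. In (I), take $M=(\R/\Z)^n$ and $\omega=\{x_1\notin\overline I\}$. In (II), take $M=[0,1]\times(\R/\Z)^{n-1}$ and $\Gamma=\p M$. There are admissible configurations $\G_1,\G_2$ which coincide for $x_1\notin I$ and which, for every period, have the same data for all sufficiently small inputs. They can be chosen to have either of the following properties:
\begin{enumerate}[label=(\alph*)]
\item both $m_{0,i}$ are probability densities, and no diffeomorphism carries one stationary velocity field to the other;
\item $\int_Mm_{0,1}\,dx=1$, and $\int_Mm_{0,2}\,dx$ is any prescribed number larger than $1$.
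\end{enumerate}
\end{theorem}

\section{Well-posedness of the forward problems}\label{sec:forward}

We first write the game as one equation on $Q$. Points of $Q$ are denoted by $z=(t,x)$, and covectors by $\xi=(\xi_0,p)$ or $\eta=(\eta_0,\eta')$. Let $d$ and $\Div$ be the differential and the divergence on $Q$, and put $\theta=dt=(1,0)$.

For $\xi$ near $du_0$, define $m=m(x,\xi)$ by $F(x,m)=H(x,p)-\xi_0$, and set
\[
b=\p_pH(x,p),\qquad a(x,m)=\frac1{m\,\p_mF(x,m)}>0,\qquad J(x,\xi)=m\,(1,-b).
\]
The vector $J$ is the space-time current of the players. System \eqref{eq:mfg} becomes
\begin{equation}\label{eq:elliptic}
\Div J(x,\xi)=0,\qquad \xi=du+f\theta\ \text{ in (I)},\qquad \xi=du\ \text{ in (II)}.
\end{equation}
The derivative of $m$ in the direction $\eta$ is $-am(\eta_0-b\cdot\eta')$. Hence $\gamma:=-\p_\xi J$ is symmetric, with quadratic form
\begin{equation}\label{eq:gamma}
\gamma(\eta,\eta)=am\,(\eta_0-b\cdot\eta')^2+m\,\p_p^2H(\eta',\eta').
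\end{equation}
This form is positive definite. The trilinear form $K:=\p_\xi\gamma$ is fully symmetric. From \eqref{eq:gamma} we obtain
\begin{equation}\label{eq:nash}
J\cdot\theta=m,\qquad \gamma\theta=-\p_\xi m=aJ .
\end{equation}
Since $b$ and $\p_p^2H$ do not depend on $\xi_0$, and $\p_{\xi_0}m=-am$, we also have
\begin{equation}\label{eq:K}
K(\theta,\beta,\beta)=-a\,\gamma(\beta,\beta)\qquad\text{whenever }\gamma(\theta,\beta)=0 .
\end{equation}

\begin{theorem}\label{thm:forward}
Let $\G$ be admissible. For small $\delta$ there is a $C^\infty$ map $\B\ni f\mapsto\xi^f\in C^{1+\alpha}(Q;T^*Q)$, with $\xi^0=du_0$, such that $\xi^f$ is the only solution of experiment (I), respectively (II), near $du_0$. If $f\in\B^\infty$ and $h_1,\dots,h_r\in\D$, then $\xi^{f+\sum s_jh_j}(z)$ is smooth in $(s,z)$ for small $s$.
\end{theorem}

\begin{proof}
In (I), write $\xi=du_0+dv+(\lambda+f)\theta$ with $(v,\lambda)\in(C^{2+\alpha}(Q)/\R)\times\R$. We must find a zero of the smooth map
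\[
(f,v,\lambda)\mapsto\Big(\Div J(x,\xi),\ \int_Q\big(m(x,\xi)-m_0\big)\Big),
\]
whose first component takes values in the $C^\alpha$ functions of mean zero. The continuity equation then gives the correct mass at every time. The derivative in $(v,\lambda)$ sends $\beta=dv+\lambda\theta$ to $-(\Div(\gamma\beta),\int_Q\gamma(\beta,\theta))$. It is an isomorphism, by the Lax--Milgram theorem on
\[
\mathcal C=\{dv+\lambda\theta:\ v\in H^1(Q),\ \lambda\in\R\}
\]
and Schauder theory. In (II) the derivative is the Dirichlet problem for $\Div(\gamma\,d\,\cdot)$, which is also an isomorphism. The implicit function theorem gives the first claim.

If $f$ is smooth, then so is $\xi^f$ by elliptic regularity. The implicit function theorem applied at $\xi^f$ in every $C^{k+\alpha}$, together with local uniqueness, gives the second claim.
\end{proof}

We write $J^f$ and $\gamma^f$ for the values of $J$ and $\gamma$ along $\xi^f$, and omit $f$ when it is fixed.

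\section{High order linearization}\label{sec:lin}

\subsection{The linearized systems}

Fix $f\in\B^\infty$. For $h,k\in\D$, let $\dot\xi_h$ and $\ddot\xi_{hk}$ be the first and second derivatives of $\xi^f$ in these directions. Differentiating \eqref{eq:elliptic} gives
\begin{equation}\label{eq:lin}
\Div(\gamma\dot\xi_h)=0,\qquad \Div\big(\gamma\ddot\xi_{hk}+K(\dot\xi_h,\dot\xi_k,\cdot)\big)=0 .
\end{equation}
We call a one-form $\beta$ \emph{harmonic} if $d\beta=0$ and $\Div(\gamma\beta)=0$. A function is harmonic if its differential is. A harmonic form is locally the differential of a solution of a scalar elliptic equation. It is therefore smooth and has the unique continuation property.

In (II), $\dot\xi_h$ is the differential of the harmonic function with boundary value $h$.

In (I), let $P=P^f$ be the orthogonal projection onto $\mathcal C$ for the inner product $\int_Q\gamma^f(\cdot,\cdot)$. As an operator on $C^{1+\alpha}$ forms, it depends smoothly on $f\in\B$. We have $\dot\xi_h-h\theta\in\mathcal C$. By \eqref{eq:lin} and the mass constraint, $\dot\xi_h$ is orthogonal to $\mathcal C$. Hence
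\begin{equation}\label{eq:P}
\dot\xi_h=(1-P)(h\theta),\qquad \dot m_h=-\gamma(\theta,\dot\xi_h).
\end{equation}
For smooth $f$, the operator $P$ differs from $d(\Div\gamma d)^{-1}\Div\gamma$ by a smoothing operator of rank one. It is thus a classical pseudodifferential operator of order zero. Its principal symbol at $\eta$ is the $\gamma$-orthogonal projection onto $\eta$. In particular, $h\mapsto\dot\xi_h$ has principal symbol
\begin{equation}\label{eq:zeta}
\zeta(\eta)=\theta-\frac{\gamma(\theta,\eta)}{\gamma(\eta,\eta)}\,\eta .
\end{equation}

\begin{remark}\label{rem:blind}
The first linearization may contain no information on the hidden density. Let $H=p^TAp$ and $u_0=0$. Let $\tilde m_0$ be any smooth positive function, equal to $m_0$ on $\omega$ in experiment (I). Put
\[
\tilde A=\frac{m_0}{\tilde m_0}A,\qquad \tilde F(x,m)=\p_mF(x,m_0)\,(m-\tilde m_0).
\]
The new game has the stationary state $(0,\tilde m_0)$ and the same $\gamma^0$. Its measurement map therefore agrees with the original one to first order at $f=0$.
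\end{remark}

\subsection{Harmonic forms that a tax does not excite}

This subsection concerns experiment (I). Let $W'=\T\times\omega'$, where $\omega'\subset\omega$ is nonempty and open. If the source $h\theta$ in \eqref{eq:P} could be replaced by an arbitrary one-form, we would obtain every function that is harmonic outside a small ball.

\begin{lemma}\label{lem:source}
Let $f\in\B^\infty$, and let $B\Subset W'$ be a small coordinate ball. If $v\in C^\infty(Q)$ is harmonic outside $B$, then $dv=P\mu$ for some $\mu\in C_c^\infty(W';T^*Q)$.
\end{lemma}

\begin{proof}
The function $\Div(\gamma\,dv)$ is supported in $\overline B$ and has integral zero. So it equals $\Div Z$ for a smooth vector field $Z$ compactly supported in $W'$. By adding a field $\chi(x)\p_t$ with $\chi\in C_c^\infty(\omega')$, we can arrange that $\int_QZ\cdot\theta=\int_Q\gamma(dv,\theta)$. Then $\gamma^{-1}Z-dv$ is orthogonal to $\mathcal C$. Take $\mu=\gamma^{-1}Z$.
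\end{proof}

The obstruction to using only the sources $h\theta$ consists of the harmonic forms with $\gamma(\beta,\theta)=0$. By \eqref{eq:nash}, these are the forms that vanish along the trajectories of the players. For a population at rest, every time-independent harmonic function gives one. The next lemma shows that they do not persist when the tax varies.

\begin{lemma}\label{lem:advect}
Let $\mathcal O\subset\B$ be open, and let $\mathcal Y$ be the closure of $C_c^\infty(W';T^*Q)$ in $C^{1+\alpha}$. Let $f\mapsto\Lambda^f$ be a $C^1$ map from $\mathcal O$ to the dual space $\mathcal Y^*$. Suppose that for each $f\in\mathcal O\cap\D$ there is a $\gamma^f$-harmonic form $\beta^f$ on $W'$ such that
\[
\gamma^f(\beta^f,\theta)=0,\qquad \Lambda^f(\mu)=\int\gamma^f(\beta^f,\mu)\quad\text{for all }\mu\in C_c^\infty(W';T^*Q).
\]
Then $\beta^f=0$ for all $f\in\mathcal O\cap\D$.
\end{lemma}

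\begin{proof}
Fix $f\in\mathcal O\cap\D$ and $z_0\in W'$, and write $\beta=\beta^f$. For $h\in C_c^\infty(W')$, the distribution $\beta^{f+sh}=(\gamma^{f+sh})^{-1}\Lambda^{f+sh}$ is differentiable at $s=0$. Its derivative $\dot\beta_h$ is linear in $h$. Since $\Lambda$ is $C^1$, the norm of $\dot\beta_h$ in the dual of $C^{1+\alpha}$ is locally bounded by $C\|h\|_{C^{1+\alpha}}$.

Choose $\chi\in C_c^\infty(W')$ equal to $1$ near $z_0$, and put
\[
\mu_h=\chi\,\gamma^{-1}K(\dot\xi_h,\beta,\cdot).
\]
Differentiating the three conditions on $\beta^f$ gives, near $z_0$,
\begin{equation}\label{eq:three}
d\dot\beta_h=0,\qquad \Div\big(\gamma(\dot\beta_h+\mu_h)\big)=0,\qquad \gamma(\dot\beta_h+\mu_h,\theta)=0 .
\end{equation}
By the first two equations, $r_h=\dot\beta_h+P\mu_h$ is harmonic near $z_0$. Interior estimates give $\|r_h\|_{C^2(O)}\le C\|h\|_{C^{1+\alpha}}$ on a fixed neighborhood $O$ of $z_0$. By the third equation, the operator
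\[
Rh:=\gamma\big((1-P)\mu_h,\theta\big)
\]
satisfies $Rh=-\gamma(r_h,\theta)$ on $O$. Hence $\|Rh\|_{C^2(O)}\le C\|h\|_{C^{1+\alpha}}$.

On the other hand, $R$ is a pseudodifferential operator of order zero. By \eqref{eq:zeta}, its principal symbol is $K(\zeta,\zeta,\beta)$. Apply the estimate to $h=\chi_1e^{is\eta\cdot z}$, where $\chi_1$ is a cutoff at $z_0$ in a chart, and let $s\to\infty$. The right side is $O(s^{1+\alpha})$, so the principal symbol must vanish:
\[
K\big(\zeta(\eta),\zeta(\eta),\beta\big)=0\qquad\text{at $z_0$, for all }\eta\ne0 .
\]

Suppose that $\beta(z_0)\ne0$. Given $s\in\R$, take $\eta$ in the plane of $\theta$ and $\beta$, orthogonal to $\theta+s\beta$. Then $\zeta(\eta)$ is a nonzero multiple of $\theta+s\beta$. Thus $K(\theta+s\beta,\theta+s\beta,\beta)=0$ for every $s$. The coefficient of $s$ gives $K(\theta,\beta,\beta)=0$, which contradicts \eqref{eq:K}.
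\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

We begin with the linear tools. Let $X$ be a compact connected smooth manifold with nonempty boundary and a smooth positive measure. Let $\Sigma\subset\p X$ be nonempty and open. A \emph{conductivity} is a smooth positive definite symmetric form $\gamma$ on $T^*X$. For $g\in C_c^\infty(\Sigma)$, let $v_g$ be the harmonic function with boundary value $g$. Currents and conductivities are pulled back as densities:
\[
\Psi^*J=|D\Psi|\,D\Psi^{-1}(J\circ\Psi),\qquad \Psi^*\gamma=|D\Psi|\,D\Psi^{-1}(\gamma\circ\Psi)D\Psi^{-T}.
\]

\begin{theorem}[\cite{OpenAI}]\label{thm:calderon}
Let $\dim X\ge3$, and let $\gamma_1,\gamma_2$ be conductivities on $X$. Suppose that for every $g\in C_c^\infty(\Sigma)$ the normal fluxes of $\gamma_1dv_{1,g}$ and $\gamma_2dv_{2,g}$ agree on $\Sigma$. Then there is a smooth diffeomorphism $\Psi$ of $X$ with $\Psi|_\Sigma=\mathrm{Id}$ and $\Psi^*\gamma_2=\gamma_1$.
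\end{theorem}

This is the main theorem of \cite{OpenAI}, together with its full-boundary corollary. It is stated there for the Dirichlet energy of a Riemannian metric. In dimension at least three, $\int\gamma(dv,dv)$ is the Dirichlet energy of exactly one metric, so the two formulations are equivalent.

The next lemma is a standard form of Runge approximation; compare \cite{LLS}.

\begin{lemma}\label{lem:runge}
Let $\dim X\ge2$, and let $z$ be an interior point of $X$.
\begin{enumerate}[label=(\alph*)]
\item If $y\in X$ and $v_g(y)=v_g(z)$ for all $g\in C_c^\infty(\Sigma)$, then $y=z$.
\item Every $2$-jet at $z$ that satisfies $\Div(\gamma\,dv)(z)=0$ is the jet of some $v_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=\Div\gamma d$. Let $\ell$ be a distribution of order at most two, supported at finitely many interior points, which annihilates all $v_g$. Solve $L\varrho=\ell$ with $\varrho=0$ on $\p X$. By Green's formula the normal flux of $\varrho$ vanishes on $\Sigma$. By unique continuation, $\varrho$ is supported in the support of $\ell$.

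The operator $L$ raises the order of a nonzero distribution supported at a point by exactly two. Hence $\varrho$ is a combination of Dirac masses. This proves (b) by duality. It also excludes $\ell=\delta_z-\delta_y$ for interior $y\ne z$. If $y\in\p X$, take a nonzero $g\ge0$ with $g(y)=0$. Then $v_g(z)>0=v_g(y)$.
\end{proof}

We say that $f\in\B^\infty$ is \emph{rich} at an interior point $z$ of $Q$ if the following holds. Whenever $\Div(\gamma^fdv)(z)=0$, some $\dot\xi_h$ with $h\in\D$ has the same $1$-jet at $z$ as $dv$. In that case the covectors $\dot\xi_h(z)$ span $T_z^*Q$.

\begin{lemma}\label{lem:rich}
For each interior point $z$ of $Q$, the inputs that are rich at $z$ are dense in $\B$.
\end{lemma}

\begin{proof}
In (II), every $f\in\B^\infty$ is rich by Lemma \ref{lem:runge}. In (I), choose $\omega'\subset\omega$ with $z\notin\overline{W'}$. For $f\in\B$, let $\mathcal J^f$ be the space of $1$-jets at $z$ of forms $dv$ with $\Div(\gamma^fdv)(z)=0$. It has constant dimension and depends smoothly on $f$. Let $\mathcal R^f\subset\mathcal J^f$ consist of the jets of $P^f(h\theta)$ with $h\in C_c^\infty(W')$. Near $z$ this form equals $-\dot\xi_h$.

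Let $\mathcal O\subset\B$ be open and nonempty. The dimension of $\mathcal R^f$ is lower semicontinuous. After shrinking $\mathcal O$, we may assume that it is constant and that fixed functions $h_1,\dots,h_r$ give a basis. Since $\D$ is dense, it suffices to show that $\mathcal R^f=\mathcal J^f$ on $\mathcal O$.

Suppose not. Shrinking $\mathcal O$ again, we find linear functionals $\ell^f$ on $1$-jets at $z$, smooth in $f$, that vanish on $\mathcal R^f$ but not on $\mathcal J^f$. Put
\[
\Lambda^f(\mu)=\ell^f(P^f\mu),\qquad \mu\in\mathcal Y .
\]
For $f\in\mathcal O\cap\D$, write $\Lambda^f=\gamma^f\beta^f$ with a distribution $\beta^f$ on $W'$. The functional $\Lambda^f$ vanishes on three kinds of test forms.
\begin{itemize}
\item If $\mu=d\chi$ with $\chi\in C_c^\infty(W')$, then $P\mu=\mu$ vanishes near $z$. Hence $\Div(\gamma\beta^f)=0$.
\item If $\mu=\gamma^{-1}Z$, with $Z$ divergence free and supported in a ball in $W'$, then $P\mu=0$. Hence $d\beta^f=0$.
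\item If $\mu=h\theta$, then the jet of $P\mu$ lies in $\mathcal R^f$. Hence $\gamma(\beta^f,\theta)=0$.
\end{itemize}
Lemma \ref{lem:advect} gives $\Lambda^f=0$. However, by Lemma \ref{lem:source} and Lemma \ref{lem:runge}(b) on $Q\setminus B$, the jets of the forms $P^f\mu$ fill $\mathcal J^f$. This contradicts the choice of $\ell^f$.
\end{proof}

From now on the hypotheses of Theorem \ref{thm:main} are in force, and richness refers to $\G_1$.

\subsection{Recovery of the Conductivity}

In (I), fix a small coordinate ball $B\Subset W$ and put $X=Q\setminus B$ and $\Sigma=\p B$. In (II), put $X=Q$ and $\Sigma=\T\times\Gamma$. Let $v^f_{i,g}$ be the $\gamma_i^f$-harmonic function on $X$ with boundary value $g\in C_c^\infty(\Sigma)$.

\begin{proposition}\label{prop:linear}
For each $f\in\B^\infty$ there is a unique diffeomorphism $\Psi_f$ of $Q$ that satisfies $\Psi_f^*\gamma_2^f=\gamma_1^f$ and is the identity on $W$ in (I), respectively on $\Sigma$ in (II). For all $g\in C_c^\infty(\Sigma)$ and $h\in\D$,
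\begin{align}
v^f_{2,g}\circ\Psi_f&=v^f_{1,g}\quad\text{on }X,\label{eq:v}\\
\Psi_f^*\dot\xi_{2,h}&=\dot\xi_{1,h}\quad\text{on }Q.\label{eq:xi}
\end{align}
\end{proposition}

\begin{proof}
Any such diffeomorphism satisfies \eqref{eq:v}, by uniqueness for the Dirichlet problem. It is therefore unique by Lemma \ref{lem:runge}(a).

In (II), the derivative of the measured flux in the direction $h$ is the flux of $-\gamma^f_idv^f_{i,h}$. So Theorem \ref{thm:calderon} gives $\Psi_f$, and \eqref{eq:xi} follows from \eqref{eq:v}. We treat (I) in three steps.

\emph{Step 1: the current in the window.} The two operators $h\mapsto\dot m_{i,h}$ agree on $W$. Their principal symbols are $-\gamma_i(\theta,\zeta_i)$. For $\eta'\ne0$, formulas \eqref{eq:gamma} and \eqref{eq:zeta} give
\[
\frac1{\gamma(\theta,\zeta(\eta))}=\frac1{am}+\frac{(\eta_0-b\cdot\eta')^2}{m\,\p_p^2H(\eta',\eta')}.
\]
This quadratic polynomial in $\eta_0$ determines $m\,\p_p^2H$, $b$ and $am$. The density $m$ is measured. Hence $\gamma_1^f=\gamma_2^f$ and $J_1^f=J_2^f$ on $W$, for every $f\in\B^\infty$. Differentiating the second equality in $f$, we obtain
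\begin{equation}\label{eq:window}
\dot\xi_{1,h}=\dot\xi_{2,h},\quad\text{that is,}\quad P_1(h\theta)=P_2(h\theta)\qquad\text{on }W .
\end{equation}

\emph{Step 2: the missing sources.} Fix $\mu\in C_c^\infty(W;T^*Q)$, and let $\beta^f$ be the restriction of $(P_1^f-P_2^f)\mu$ to $W$. It is harmonic, because $\Div(\gamma_iP_i\mu)=\Div(\gamma_i\mu)$ and the conductivities agree on $W$. Each $P_i$ is self-adjoint, so \eqref{eq:window} gives
\[
\int\gamma(\beta^f,h\theta)=\int\gamma\big(\mu,(P_1-P_2)(h\theta)\big)=0\qquad\text{for all }h\in\D .
\]
Lemma \ref{lem:advect} applies to $\Lambda^f=\gamma_1^f(P_1^f-P_2^f)\mu$ and shows that $P_1\mu=P_2\mu$ on $W$.

\emph{Step 3: the Dirichlet-to-Neumann map.} Extend $v=v^f_{1,g}$ smoothly into $B$. By Lemma \ref{lem:source}, $dv=P_1\mu$ with $\mu\in C_c^\infty(W;T^*Q)$. Write $P_2\mu=d\tilde v+\lambda\theta$. This form equals $dv$ on $W$, and integration over a time circle in $W$ gives $\lambda=0$. After adding a constant, $\tilde v=v$ on $W$.

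The function $\tilde v$ is $\gamma_2$-harmonic outside the support of $\mu$. It is also $\gamma_2$-harmonic on $W\setminus B$, where it equals $v$. Thus $\tilde v=v^f_{2,g}$ on $X$, and
\[
v^f_{1,g}=v^f_{2,g}\qquad\text{on }W\setminus B .
\]
Theorem \ref{thm:calderon} now gives a diffeomorphism $\Psi_f$ of $X$. By \eqref{eq:v} and Lemma \ref{lem:runge}(a), it is the identity on $W\setminus B$. We extend it by the identity on $B$.

Finally, the difference of the two sides of \eqref{eq:xi} vanishes on $W$ and is harmonic outside the support of $h$. It is zero by unique continuation.
\end{proof}

\begin{proposition}\label{prop:fixed}
The map $\Psi=\Psi_f$ does not depend on $f$. It has the form
\[
\Psi(t,x)=(t+\tau(x),\Phi(x)),
\]
where $\tau:M\to\T$ is smooth and $\Phi$ is a diffeomorphism of $M$. There is a vector field $c=(c_0,c')$ on $Q$, independent of $t$ and $f$, such that
\begin{equation}\label{eq:fixed}
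\Psi^*\xi_2^f=\xi_1^f+d(u_{0,2}\circ\Phi-u_{0,1}),\qquad \Psi^*J_2^f=J_1^f+c\qquad\text{for all }f\in\B^\infty .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: dependence on $f$.} The functions $v^f_{i,g}\in C^{2+\alpha}(X)$ depend smoothly on $f\in\B$. Let $f_j\to f$ in $\B^\infty$, and let $z_j\to z$ in the interior of $X$. By \eqref{eq:v}, any limit point $y$ of $\Psi_{f_j}(z_j)$ satisfies $v^f_{2,g}(y)=v^f_{2,g}(\Psi_f(z))$ for all $g$. Hence $y=\Psi_f(z)$, and $\Psi_f(z)$ is continuous in $(f,z)$.

Near $\Psi_f(z)$, some $n+1$ of the functions $v^f_{2,g}$ are coordinates. We apply the implicit function theorem to \eqref{eq:v} for these functions. It shows that $f\mapsto\Psi_f(z)$ is locally the restriction of a $C^1$ map on $\B$. It also shows that $\Psi_{f+sk}(z)$ is smooth in $(s,z)$ for $k\in\D$. So the vector field
\[
Y_k=(D\Psi_f)^{-1}\,\p_s\Psi_{f+sk}\big|_{s=0}
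\]
is smooth in the interior of $Q$. In (I) it vanishes on $W$.

\emph{Step 2: a symmetry.} Write $\dot\xi_h=\dot\xi_{1,h}$ and $S_{hk}=\dot\xi_h\cdot Y_k$. We differentiate \eqref{eq:xi} in the direction $k$. Since $\dot\xi_h$ is closed wherever $Y_k\ne0$, Cartan's formula gives
\begin{equation}\label{eq:S}
dS_{hk}=\ddot\xi_{1,hk}-\Psi_f^*\ddot\xi_{2,hk}.
\end{equation}
We claim that $S_{hk}=S_{kh}$. In (I), the difference is constant by \eqref{eq:S} and vanishes on $W$. In (II), differentiating \eqref{eq:v} with $g=h$ gives $S_{hk}=\ddot u_{1,hk}-\ddot u_{2,hk}\circ\Psi_f$, which is symmetric.

\emph{Step 3: $Y_k=0$.} Let $f$ be rich at $z$. Choose $h_0,\dots,h_n$ so that the forms $\dot\xi_{h_j}$ are a coframe near $z$. The identities $\dot\xi_{h_j}\cdot Y_k=\dot\xi_k\cdot Y_{h_j}$ show that near $z$
\[
Y_k=N\dot\xi_k\qquad\text{for all }k\in\D,
\]
where $N$ is a smooth symmetric tensor. Take coordinates in which $\gamma_1(z)$ is the identity matrix and $N(z)$ is diagonal.

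Let $E$ be a symmetric trace-free matrix. By richness, some $\dot\xi_h$ vanishes at $z$ and has derivative $E$ there. By \eqref{eq:xi}, $\dot\xi_{2,h}$ vanishes at $\Psi_f(z)$. So for $k=h$ the terms containing $K$ in \eqref{eq:lin} vanish at these points, for both games. Then \eqref{eq:S} yields
\[
0=\Div\big(\gamma_1\,d\,[N(\dot\xi_h,\dot\xi_h)]\big)(z)=2\operatorname{tr}\big(EN(z)E\big).
\]
The choice $E=e_i\otimes e_j+e_j\otimes e_i$ gives $N_{ii}+N_{jj}=0$ at $z$ for all $i\ne j$. Since $n+1\ge3$, we get $N(z)=0$. Hence $Y_k(z)=0$ for all $k$.

By Lemma \ref{lem:rich} and Step 1, the derivative of $f\mapsto\Psi_f(z)$ vanishes on all of $\B^\infty$. This set is convex, so $\Psi_f=\Psi_0=:\Psi$.

\emph{Step 4: conclusion.} The conductivities $\gamma_i^0$ do not depend on $t$. By the uniqueness in Proposition \ref{prop:linear}, $\Psi$ commutes with time translations, and so it has the stated form. By \eqref{eq:xi} and $\dot J_h=-\gamma\dot\xi_h$, the fields $\Psi^*\xi_2^f-\xi_1^f$ and $\Psi^*J_2^f-J_1^f$ have zero derivative in $f$. Evaluating them at $f=0$ gives \eqref{eq:fixed}.
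\end{proof}

\subsection{Recovery of the Stationary State}\label{sec:state}

Replace $\G_2$ by $\Phi^*\G_2$, so that $\Psi(t,x)=(t+\tau(x),x)$. Put
\[
w=\nabla\tau,\qquad \tilde\theta=\Psi^*\theta=(1,w).
\]
It remains to remove the change of clock $w$ and the additional current $c$.

\begin{proposition}\label{prop:alg}
If an interior point $x$ is not exceptional for $\G_1$, then $w(x)=0$ and $c(x)=0$.
\end{proposition}

\begin{proof}
Fix $z=(t,x)$, and let $f$ be rich at $z$. By the inverse function theorem, the set $\{\xi_1^{f'}(z):f'\in\B^\infty\}$ contains an open ball $O$ about $\xi_1^f(z)$. We regard the quantities $m$, $b$, $J$, $\gamma$ of the first game as functions of $\xi\in O$, and we omit $x$. Apply \eqref{eq:nash} to both games and use \eqref{eq:fixed}. On $O$ this gives
\begin{equation}\label{eq:two}
\gamma\theta=a_1(m)J,\qquad \gamma\tilde\theta=a_2(\tilde m)(J+c),\qquad\text{where }\tilde m=(J+c)\cdot\tilde\theta .
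\end{equation}

Suppose that $w=0$ at $x$. Then \eqref{eq:two} shows that $c$ is a multiple of $J$ for every $\xi\in O$. The set $J(O)$ is open, so $c=0$.

Suppose that $w\ne0$ at $x$. We show that $x$ is exceptional. The symmetry $\gamma(\theta,\tilde\theta)=\gamma(\tilde\theta,\theta)$ and \eqref{eq:two} give
\[
\frac{m+c_0}{a_1(m)}=\frac{\tilde m-c\cdot\tilde\theta}{a_2(\tilde m)} .
\]
The differentials of $m$ and $\tilde m$ are $-\gamma\theta$ and $-\gamma\tilde\theta$, which are linearly independent. Hence both sides equal a constant $\sigma$ on $O$. It is not zero, because $m$ is not constant. This is \eqref{eq:excF}. Since $\tilde m-c\cdot\tilde\theta=J\cdot\tilde\theta$, we also have
\[
\sigma a_1=m+c_0,\qquad \sigma a_2=m(1-w\cdot b).
\]
By \eqref{eq:gamma},
\[
\gamma\tilde\theta=(1-w\cdot b)\,a_1J+m\,(0,\p_p^2H_1\,w).
\]
Comparing this with \eqref{eq:two}, we find
\begin{align*}
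\sigma m\,(0,\p_p^2H_1\,w)&=(1-w\cdot b)\big[m(J+c)-(m+c_0)J\big]\\
&=m\,(1-w\cdot b)\,(0,c'+c_0b).
\end{align*}
This is \eqref{eq:excH}. The map $\xi\mapsto(p,m)$ is a local diffeomorphism, so both identities hold on an open set of $(p,m)$.

Now let $f\to0$ through rich inputs, using Lemma \ref{lem:rich}. The quantities $w$ and $c$ do not change. The constants $\sigma$ converge to the value of $m(m+c_0)\p_mF_1$ at $m_{0,1}(x)$. With this limit, \eqref{eq:excF} and \eqref{eq:excH} hold to infinite order at the stationary state. If the limit were zero, then $m_{0,1}+c_0=0$, and the derivative of $m(m+c_0)\p_mF_1$ at $m_{0,1}$ would be $m_{0,1}\p_mF_1\ne0$. So the limit is not zero, and $x$ is exceptional.
\end{proof}

By continuity, $w$ and $c$ vanish on $M_*$. For $x\in M_*$ and $f\in\B^\infty$, \eqref{eq:fixed} therefore reads
\begin{equation}\label{eq:final}
\xi_2^f(t+\tau,x)=\xi_1^f(t,x)+d\psi(x),\qquad J_2^f(t+\tau,x)=J_1^f(t,x).
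\end{equation}
Since $J=m(1,-b)$, the densities and velocities agree at corresponding points. The case $f=0$ is part (a) of Theorem \ref{thm:main}.

\subsection{Recovery of the Hamiltonian and the Running Cost}

Fix $x\in M_*$ and $t\in\T$, and put $p^f=\nabla u_1^f(t,x)$. By \eqref{eq:final},
\[
\p_pH_2(x,p^f+\nabla\psi)=\p_pH_1(x,p^f).
\]
Hence $H_2(x,p^f+\nabla\psi)-H_1(x,p^f)$ has zero derivative in $f$. At $f=0$ it equals $V(x)$. The two games have the same $\xi_0$ and the same $m$ at corresponding points, and $F_i=H_i-\xi_0$ there. This proves \eqref{eq:HF} on $\mathcal V_1(x)$.

If $x$ is an interior point, we have seen that $\mathcal V_1(x)$ contains open sets arbitrarily close to the stationary state. So \eqref{eq:HF} holds there to infinite order. This property extends to all of $M_*$ by continuity. The proof of Theorem \ref{thm:main} is complete.

\begin{proof}[Proof of Corollary \ref{cor:quad}]
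By Lemma \ref{lem:criteria}, $M_*=M$. Hence
\[
(p+\nabla\psi)^TA_2(p+\nabla\psi)=p^TA_1p+V\qquad\text{for all }(x,p).
\]
This gives $A_1=A_2$, $\nabla\psi=0$ and $V=0$.

Suppose that the original $A_i$ are conformal. Then $\Phi$ is a conformal self-map of $(M,A_1^{-1})$, and the claim is the classical rigidity of such maps; compare \cite{Lionheart}. In (I) we remove a small ball from $\omega$, so that in both experiments $\Phi$ fixes an open piece of the boundary.

If $n=2$, then $\Phi$ preserves harmonic functions, and Lemma \ref{lem:runge}(a) gives $\Phi=\mathrm{Id}$. Let $n\ge3$. On the fixed piece, conformality gives $D\Phi=\mathrm{Id}$, so all second derivatives of $\Phi$ with a tangential index vanish. Differentiate the conformality relation in the normal direction. The tangential components show that the conformal factor has zero normal derivative. The other components then show that the second normal derivative of $\Phi$ vanishes. A conformal map of a connected manifold of dimension at least three is determined by its $2$-jet at one point, since this jet solves an ordinary differential equation along every curve \cite{Kobayashi}. Hence $\Phi=\mathrm{Id}$.
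\end{proof}

\section{Games with a Hidden Stationary State}\label{sec:counter}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Step 1: the two games.} Choose a nonzero $\tau\in C_c^\infty(I)$ such that $\epsilon=\tau'$ satisfies $|\epsilon|\le1/4$. We regard both as functions of $x_1$. Let $\sigma\in C^\infty(M)$ be positive, with $\sigma\le2$ wherever $\epsilon<0$. Put
\[
L_\epsilon(s)=\frac{\log(1+\epsilon s)}{\epsilon},\qquad L_0(s)=s .
\]
This function is smooth in $(\epsilon,s)$ where $1+\epsilon s>0$. Write $p=(p_1,\bar p)$, and set
\[
r(p)=p_1+\tfrac12|\bar p|^2,\qquad V=L_\epsilon(1)+L_\epsilon\Big(\frac{\sigma}{1+\epsilon}\Big).
\]
Define
\begin{align*}
H_1&=L_\epsilon(e^{r}),& F_1&=V-L_\epsilon(\sigma/m),& U_1&=(0,\,1+\epsilon),\\
H_2&=L_{-\epsilon}(e^{r-\epsilon V}),& F_2&=V-L_{-\epsilon}(\sigma/m),& U_2&=(0,\,1+\epsilon\sigma).
\end{align*}
The numbers $1+\epsilon$, $1+\epsilon\sigma$ and $e^{\epsilon V}=1+\epsilon+\epsilon\sigma$ are positive. So these formulas make sense near the respective states.

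Each $H_i$ is a function of $r$ with positive first and second derivatives, which gives $\p_p^2H_i>0$. Also $\p_mF_1=\sigma/(m(m+\epsilon\sigma))$ and $\p_mF_2=\sigma/(m(m-\epsilon\sigma))$ are positive near the states. Outside a small neighborhood of the states, we use a cutoff to replace $H_i$ by its second-order Taylor polynomial in $p$, and $F_i$ by its first-order Taylor polynomial in $m$. If the neighborhood is small enough, this preserves both signs and defines the games globally.

The pair $U_1$ is stationary. The first equation is the definition of $V$, and the flux $-m_{0,1}\p_pH_1(x,0)$ is the constant vector $-e_1$.

\emph{Step 2: a correspondence between solutions.} Let $(u,m)$ solve the first game with a small input. Put $r=r(\nabla u)$ and $\rho=m/(1+\epsilon e^r)$. The flux is
\[
j=-m\,\p_pH_1=-\rho e^r(1,\bar p).
\]
Define
\begin{equation}\label{eq:dual}
\tilde u(t+\tau,x)=u(t,x),\qquad \tilde m(t+\tau,x)=\rho+\epsilon\sigma=m+\epsilon j_1+\epsilon\sigma .
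\end{equation}
We claim that $(\tilde u,\tilde m)$ solves the second game with the same input. The tax is supported where $\tau=0$. At points where $\epsilon=0$, the two games coincide and the first equation and the flux are unchanged.

At points where $\epsilon\ne0$, put $y=\p_tu+V$. The first equation of the first game says that
\[
e^{\epsilon y}=(1+\epsilon e^r)\Big(1+\frac{\epsilon\sigma}m\Big)=\frac{m+\epsilon\sigma}\rho .
\]
We have $\p_t\tilde u=\p_tu$ and $\nabla\tilde u=\nabla u-\epsilon\,\p_tu\,e_1$. Hence
\[
s:=e^{r(\nabla\tilde u)-\epsilon V}=e^{r-\epsilon y}=\frac{\rho e^r}{m+\epsilon\sigma},\qquad
1-\epsilon s=\frac{\tilde m}{m+\epsilon\sigma},\qquad 1-\frac{\epsilon\sigma}{\tilde m}=\frac\rho{\tilde m}.
\]
The product of the last two expressions is $e^{-\epsilon y}$. This is the first equation of the second game. Its flux is
\[
\tilde\jmath=-\frac{\tilde m\,s}{1-\epsilon s}\,(1,\bar p)=-\rho e^r(1,\bar p)=j .
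\]
Thus $\tilde\jmath(t+\tau,x)=j(t,x)$ everywhere. By \eqref{eq:dual},
\[
\p_t\tilde m+\nabla\cdot\tilde\jmath=(\p_tm+\epsilon\,\p_tj_1)+(\nabla\cdot j-\epsilon\,\p_tj_1)=0 .
\]
The correspondence sends $U_1$ to $U_2$, so $\G_2$ is admissible.

By the continuity equation, $\int_Q\epsilon j_1=\int_Q\tau\,\p_tm=0$. So $\int_Q(\tilde m-m)$ does not depend on the input, and the mass constraint in (I) is respected. This proves the claim. Outside the support of $\tau$, the two solutions and their fluxes coincide. By the uniqueness in Theorem \ref{thm:forward}, the data agree.

\emph{Step 3: the choice of $\sigma$.} Both stationary fluxes equal $-e_1$. A player therefore moves along a line parallel to the $x_1$-axis, and traverses it in time $\int_0^1m_{0,i}\,dx_1$. In the first game this time is $1$ on every line.

For (a), take $\sigma=1+\epsilon\cos2\pi x_2$. Both densities have mass one. In the second game the travel time is $1+\cos(2\pi x_2)\int_0^1\epsilon^2\,dx_1$, which is not constant. A diffeomorphism between the velocity fields would preserve travel times, so none exists.

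For (b), take $\sigma=1+\kappa\chi(x_1)$, where $\kappa>0$ and $\chi\ge0$ is a nonzero smooth function supported in $\{\epsilon>0\}$. The mass of $m_{0,2}$ is $1+\kappa\int_0^1\epsilon\chi\,dx_1$, which takes every value larger than $1$.
\end{proof}

\end{document}
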